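# Boltzmann Exploration without the "Almost": A Tower-Type Threshold on Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Almost Boltzmann Exploration (Gupta et al., 2019) combines forced exploration with Boltzmann exploration at learning rate $\eta_t\propto\sqrt t$. We ask whether a feedback graph can replace the forced exploration. At this learning rate, we show that pure Boltzmann exploration has *bounded* regret if every arm is joined to an optimal arm by a path of nondecreasing means, and linear regret otherwise. In particular, its regret is bounded when one good arm is hidden among equal arms on any connected graph. We then show that $\sqrt t$ is the critical rate for these problems. Over connected graphs with $K$ vertices, the worst expected regret is polynomial in $K$ for $\eta_t=t^\gamma$ with $0<\gamma<1/2$. For $\eta_t\propto\sqrt t$ it is a tower of exponentials of height $K^{\Theta(1)}$, and we prove both the upper and the lower bound. If $\sqrt t$ is multiplied by any fixed iterated logarithm, then for every $\epsilon>0$ some connected graph has regret $\Omega(T^{1-\epsilon})$.

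## 1. Introduction

Boltzmann exploration pulls arm $k$ in slot $t$ with probability
$$p_k(t)\propto \exp\big(\eta_t\,\hat\mu_k(t)\big),\tag{1}$$
where $\hat\mu_k(t)$ is the empirical mean of the arm. Cesa-Bianchi et al. (2017) showed that, under bandit feedback, a fast-growing $\eta_t$ can lock this rule onto a suboptimal arm. Gupta et al. (2019) repaired the rule $\eta_t=\eta\sqrt{t-1}$ by inserting short phases of forced exploration. Their algorithm, ABE, has regret $O(\beta(G)\log^{1+\alpha}T)$ on an unknown undirected feedback graph with independence number $\beta(G)$.

Their graph experiments suggest that the repair is sometimes unnecessary. The best reported parameters are $c=0.1$ and $\alpha=0.7$. Outer iteration $i$ of ABE contains $\lfloor ci^\alpha\rfloor$ rounds of forced exploration, and $\lfloor 0.1\,i^{0.7}\rfloor=0$ for $i\le26$. Under the published pseudocode, no pull is therefore forced in the first $K(2^{27}-2)$ slots. This is more than $4\times10^{10}$ slots in their Facebook experiment, where one of $333$ arms has mean $3/4$ and the others have mean $1/2$. We call an instance with these means a *needle instance*.

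Some situations in which deliberate exploration can be dropped are known. On the complete graph, (1) with $\eta_t\propto\sqrt t$ is Hedge with a decreasing step size, which has bounded stochastic regret (Mourtada and Gaïffas, 2019). With many near-optimal arms, greedy and annealed softmax rules have small Bayesian regret (Bayati et al., 2020; Overman and Bayati, 2026). The closest characterization is that of Slivkins et al. (2025). They determine when a greedy rule that fits a known finite model class has sublinear regret, in a framework that includes feedback graphs. Rule (1) has no model, and its behavior depends on the learning rate. We know of no earlier analysis of (1) on general feedback graphs without forced exploration.

This leads to three questions.

1. On which instances can the forced exploration of ABE be deleted?
2. How large can the regret then be, in terms of $K$?
3. Is anything special about the rate $\sqrt t$?

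Write $\log^{(r)}$ and $\exp^{(r)}$ for $r$-fold iterates, and $\operatorname{tow}(r)=\exp^{(r)}(1)$. Our answers are as follows.

1. Call an instance *climbable* if every arm has a path of nondecreasing means to an optimal arm. For every nondecreasing schedule with $\eta_t/\log t\to\infty$, the regret is sublinear exactly on climbable instances. For $\eta_t=O(\sqrt t)$ it is bounded on them (Theorem 1).
2. At $\eta_t=\Theta(\sqrt t)$, the worst regret over needle instances on connected graphs lies between $\operatorname{tow}(\lfloor K^{c_0}\rfloor)$ and $\operatorname{tow}(2K)$, for an absolute $c_0>0$ and all large $K$ (Theorem 2(b)).
3. This rate is critical. Any smaller power of $t$ gives regret polynomial in $K$. An extra factor $\log^{(r)}t$, for any fixed $r$, allows nearly linear regret (Theorem 2(a,c)).

For comparison, an algorithm with subpolynomial regret on all instances pays $\Omega(\log T)$ on a needle instance unless the needle is adjacent to every arm (Caron et al., 2012; Buccapatnam et al., 2014). Rule (1) avoids this cost because it fails on instances that are not climbable.

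## 2. Algorithm

### 2.1 Stochastic MAB Problem with Graph-Structured Feedback

There are $K\ge2$ Bernoulli arms with means $\mu_k\in(0,1)$, not all equal. Rewards are independent across arms and slots. Let $\mu^*$ be the largest mean and $\Delta$ the smallest positive gap $\mu^*-\mu_k$.

The arms are the vertices of a fixed directed graph $G$, in which an undirected edge counts as two directed edges. Pulling $u$ reveals a reward of $u$ and of each of its out-neighbors. If $k_t$ is the arm pulled in slot $t$, the regret is $R(T)=\sum_{t\le T}(\mu^*-\mu_{k_t})$.

We draw the successive observations $X_{k,1},X_{k,2},\dots$ of each arm in advance, and call
$$S_k(n)=\sum_{i\le n}(X_{k,i}-\mu_k)$$
the *walk* of arm $k$. Let $N_k(t)$ be the number of observations of $k$ before slot $t$. Then $\hat\mu_k(t)=\mu_k+S_k(N_k(t))/N_k(t)$. As in ABE, an unobserved arm has estimate $0$.

A *schedule* is a deterministic, nonnegative, nondecreasing sequence with $\eta_t/\log t\to\infty$. Logarithms are natural unless a base is shown.

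> **Algorithm 1: Pure Boltzmann exploration**
>
> For $t=1,2,\dots$:
> 1. Draw $k_t$ from (1).
> 2. Observe $k_t$ and its out-neighbors, and update their empirical means.

Even after conditioning on all the walks, $k_t$ has distribution (1) given the earlier pulls. Every arm always has probability at least $e^{-\eta_t}/K$.

### 2.2 Climbable Instances

An instance is **climbable** if from every arm there is a directed path to an optimal arm along which the means never decrease. This is graphical unimodality (Combes and Proutière, 2014) with ties allowed. In the language of simulated annealing (Hajek, 1988), the critical depth is zero. Needle instances on connected undirected graphs are climbable.

We use one consequence of the definition.

**(Exit)** In a climbable instance, every nonempty set $U$ without an optimal arm has an edge $(u,v)$ with $u\in U$, $v\notin U$ and $\mu_v\ge\mu_u=\max_{k\in U}\mu_k$.

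To find this edge, follow a nondecreasing path from a best arm of $U$ until it leaves $U$.

## 3. Analysis

The proofs of Lemmas 1 and 4 concern only random walks and appear in the supplementary material. We use the maximal Hoeffding inequalities
$$\mathbb P\Big(\max_{m\le n}|S_k(m)|\ge x\Big)\le2e^{-2x^2/n},\qquad \mathbb P\big(\exists m\ge n:\ \pm S_k(m)\ge\delta m\big)\le e^{-2\delta^2n}.\tag{2}$$

### 3.1 When Forced Exploration Can Be Deleted

Let $C_K=4\log(4K)+14$. Call an integer $s$ *calm* if $|S_k(n)|\le C_K\sqrt s$ for all $k$ and all $n\le s$. Our argument cannot afford the usual factor $\sqrt{\log s}$ here, but it needs only one calm scale.

**Lemma 1.** For $t\ge4$, the probability that $[\sqrt t,t]$ contains no calm integer is at most $21t^{-2}$.

Next, we show that a set of well-estimated arms cannot confine the observations.

**Lemma 2.** Let the instance be climbable and let $U$ contain no optimal arm. If $|\hat\mu_k(t)-\mu_k|\le\varepsilon$ for all $k\in U$, then slot $t$ reveals an arm outside $U$ with conditional probability at least $e^{-2\eta_t\varepsilon}/K$.

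*Proof.* An arm with the largest estimate is pulled with probability at least $1/K$. If it lies outside $U$, we are done. Otherwise take $(u,v)$ from (Exit). The estimate of $u$ is within $2\varepsilon$ of the largest, and pulling $u$ reveals $v$. ∎

We now apply Lemma 2 up to $K$ times within one calm scale. Put $H_t=\max_{\sqrt t\le s\le t}\eta_s/\sqrt s$ and define
$$y_0=0,\qquad y_{j+1}=4K^3\exp(2C_KH_t\,y_j),\qquad Y(t)=y_K.\tag{3}$$
The sequence $(y_j)$ is nondecreasing.

**Lemma 3.** Let the instance be climbable and $t\ge K^2$. Some optimal arm has at least $\sqrt t/Y(t)$ observations by the end of slot $t$, except with probability
$$21t^{-2}+K\exp\big(-\sqrt t/(4Y(t))\big).$$

*Proof.* Condition on walks for which some $s\in[\sqrt t,t]$ is calm. Divide the first $K\ell$ slots into stages $j=0,\dots,K-1$ of length $\ell=\lfloor s/K\rfloor\ge s/(2K)$.

At the start of stage $j$ we maintain a set $U_j$ of $j$ arms, each observed at least $s/y_j$ times. We begin with $U_0=\emptyset$ and stop when $U_j$ contains an optimal arm.

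During stage $j$, the estimates on $U_j$ have error at most $C_Ky_j/\sqrt s$, and the learning rate is at most $H_t\sqrt s$. By Lemma 2, each slot reveals an arm outside $U_j$ with conditional probability at least
$$q=K^{-1}\exp(-2C_KH_ty_j)=4K^2/y_{j+1}.$$
By the Chernoff bound, at least $q\ell/2\ge Ks/y_{j+1}$ slots do so, except with probability $e^{-q\ell/8}\le e^{-s/(4y_K)}$. Some outside arm then has $s/y_{j+1}$ observations, and we add it to form $U_{j+1}$.

After at most $K$ stages the set contains an optimal arm. A union bound and Lemma 1 complete the proof. ∎

**Corollary 1.** Let the instance be climbable and let $t_1\ge K^2$ be an integer. Suppose that $Y(t)\le t^{1/4}$ and $\eta_t\ge6\Delta^{-1}\log t$ for all $t\ge t_1$. Then
$$\sup_T\mathbb E[R(T)]\le t_1+O(K/\Delta^8).$$

*Proof.* We use a three-way split similar to those of Cesa-Bianchi et al. (2017) and Gupta et al. (2019). Let $\delta=\Delta/3$. When a suboptimal arm $k$ is pulled, one of the following holds:

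- (i) $\hat\mu_k>\mu_k+\delta$;
- (ii) every optimal arm has estimate below $\mu^*-\delta$;
- (iii) $\hat\mu_k$ is at least $\delta$ below the largest estimate.

Each pull of $k$ increases $N_k$, so the expected number of pulls of type (i) is at most $K\sum_{n\ge1}e^{-2\delta^2n}\le K/(2\delta^2)$.

Consider slot $t+1$ with $t\ge t_1$. A pull of type (iii) has probability at most $Ke^{-\delta\eta_t}\le Kt^{-2}$. By Lemma 3 and (2), event (ii) has probability at most
$$21t^{-2}+Ke^{-t^{1/4}/4}+Ke^{-2\delta^2t^{1/4}}.$$
Summing over $t$ proves the claim. ∎

We record two bounds on (3):
$$Y(t)\le12K^3\quad\text{if }H_t\le1/(24C_KK^3),\tag{4}$$
$$Y(t)\le\exp^{(K-1)}(2x^2),\quad\text{where }x=\max\{4K^3,\,2C_KH_t\}.\tag{5}$$
Bound (4) follows by induction from $4e<12$. For (5), put $z_j=\exp^{(j-1)}(2x^2)$. We have $2xy_1\le z_1$, and $2xy_j\le z_j$ implies $2xy_{j+1}\le2x^2e^{z_j/2}\le z_je^{z_j/2}\le z_{j+1}$.

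**Theorem 1.** Run Algorithm 1 with any schedule.

- **(a)** If the instance is not climbable, then $\mathbb E[R(T)]=\Omega(T)$.
- **(b)** If it is climbable, then $\mathbb E[R(T)]=o(T)$.
- **(c)** If it is climbable and $\eta_t=O(\sqrt t\,\log^{(K+1)}t)$, then $\sup_T\mathbb E[R(T)]<\infty$.

*Proof.* **(a)** We adapt the trapping argument of Cesa-Bianchi et al. (2017). Among the arms with no nondecreasing path to an optimal arm, let $u$ have the largest mean. Let $V$ be the set of arms reachable from $u$ by nondecreasing paths. All arms of $V$ have mean $\mu_u<\mu^*$. For some $\delta\in(0,\mu_u/3]$, every out-neighbor of $V$ outside $V$ has mean at most $\mu_u-3\delta$.

Choose $n_0$ so that, with probability at least $1/2$, $|S_k(n)|\le\delta n$ for all $k$ and all $n\ge n_0$. Condition on such walks. Choose $t_0>Kn_0$ with $K\sum_{t\ge t_0}e^{-\delta\eta_t}\le1/2$.

With probability at least $(e^{-\eta_{t_0}}/K)^{t_0}$, only arms of $V$ are pulled before $t_0$, each at least $n_0$ times. Afterwards, while only $V$ is pulled, we have $\hat\mu_u\ge\mu_u-\delta$, and all estimates outside $V$ are at most $\mu_u-2\delta$. Hence the algorithm stays in $V$ forever with conditional probability at least $1/2$.

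**(b)** It suffices to show that, almost surely, some optimal arm is pulled infinitely often. The strong law then makes the probability of event (ii) tend to zero, while pulls of types (i) and (iii) have finite expected number.

Suppose otherwise. Then there are a set $V$ without optimal arms, a slot $t_0$, and an event $F$ of positive probability on which only arms of $V$ are pulled from $t_0$ onward, each infinitely often. Take $(u,v)$ from (Exit) for $V$.

Realize (1) as $k_t=\arg\max_k(\eta_t\hat\mu_k(t)+\zeta_{t,k})$ with independent standard Gumbel variables $\zeta_{t,k}$. Define a restricted process that uses the same variables but maximizes only over $V$ from $t_0$ onward. The two processes agree on $F$. The pulls of the restricted process are measurable with respect to the $\sigma$-field $\mathcal G$ generated by the Gumbel variables, the walks other than $S_v$, and the first $t_0$ steps of $S_v$.

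In the restricted process, let $\mathcal T$ be the set of slots $t\ge t_0$ with
$$\hat\mu_{k_t}(t)\le\mu_u+4KC_K/\sqrt t.$$
This set is $\mathcal G$-measurable. It is also almost surely infinite. Indeed, Lemma 1 gives arbitrarily large calm $s$. For large $s$, some slot in $(s/2,s]$ pulls an arm with at least $s/(4K)$ observations, and that slot belongs to $\mathcal T$.

Given $\mathcal G$, the counts $N_v(t)$ are fixed and the later steps of $S_v$ are still independent. If $N_v(t)\to\infty$, the central limit theorem and Kolmogorov's zero-one law give
$$\limsup_{t\in\mathcal T}\ S_v(N_v(t))/\sqrt{N_v(t)}=\infty\quad\text{almost surely}.$$
Since $\mu_v\ge\mu_u$ and $N_v(t)\le t$, the event $\{\hat\mu_{k_t}(t)\le\hat\mu_v(t)\}$ occurs infinitely often, almost surely on $F$.

In the original process, this event has conditional probability at most $Kp_v(t)$ given the past. Lévy's conditional Borel–Cantelli lemma gives $\sum_tp_v(t)=\infty$ on $F$. By the same lemma, $v$ is pulled infinitely often on $F$, a contradiction.

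**(c)** In (5) we have $2x^2\le\log^{(K)}t$ for large $t$. Thus $Y(t)\le\log t$ eventually, and Corollary 1 applies. ∎

### 3.2 Graphs That Delay the Search

We now show that the repeated exponentiation in (3) really occurs. All arms except the needle have mean $1/2$, so their walks have steps $\pm1/2$.

The graph is a chain of cliques. Each clique has one *gate*, which reveals the next clique, and many *guards*. Suppose a clique is observed in a fraction $1/y$ of the slots, and its best guard leads its gate by one standard error. At learning rate $\sqrt t$, the gate is then pulled with probability $e^{-\Omega(\sqrt y)}$. Each clique can therefore add one exponential to the delay.

The difficulty is that a clique with a lucky guard attracts pulls, which destroys the small fraction $1/y$. We prevent this with sparse *windows* in which all its guards look bad. The next lemma shows that this pattern costs only a small power of $T$ in probability.

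Let $C_0$ be the absolute constant of Lemma 6 in the supplementary material. For $a>0$, define
$$\theta(a)=48e^{-2a^2/3},\qquad M(a)=\lceil e^{37C_0a^2}\rceil,\qquad B(a)=4^{\lceil200C_0M(a)^3/\theta(a)\rceil}.$$

**Lemma 4.** Suppose $\theta=\theta(a)\le1/2$, and write $M=M(a)$ and $B=B(a)$. Let $n_0\ge100C_0M^2$ be a multiple of $8$, and let $T\ge n_0$. The *windows* are the intervals $[10n/8,11n/8)$ with $n=n_0B^i$, $i\ge0$.

Let $S_0,\dots,S_M$ be independent symmetric walks with steps $\pm1/2$, and let $\bar S=\max_{1\le u\le M}S_u$. With probability at least $e^{-4Mn_0}T^{-3\theta}$, every integer $x\in[n_0,T]$ satisfies:

- **(P1)** $\bar S(x)/x\ge S_0(m)/m+a/\sqrt x$ for all integers $m\in[x,2x]$;
- **(P2)** $\bar S(x)\le-a\sqrt x$ if $x$ lies in a window.

The same bound holds with (P2) replaced by **(P2′)** $\bar S(x)\ge0$.

**Parameters.** Fix $\epsilon\in(0,1)$, $\eta\in(0,1]$ and a nondecreasing function $h:[1,\infty)\to[\eta,\infty)$. Assume that $\eta_t\ge h(t)\sqrt t$ for all $t\ge t_*$.

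For $j\ge2$, define $a_j$ by $\theta(a_j)=\epsilon/(6j^2)$, and put $M_j=M(a_j)$, $B_j=B(a_j)$ and $w_j=M_j+1$. Put $B_1=w_1=1$, and for $j\ge1$ let
$$Z_j=10^4\eta^{-2}w_jB_jB_{j+1}.$$
Both $M_j$ and $\log Z_j$ grow polynomially in $j$, with absolute degree.

For a number $a_1$ still to be chosen, define the nondecreasing functions
$$f_1(t)=a_1h(t),\qquad f_{j+1}(t)=\exp\big(f_j(\sqrt t)/4\big),\qquad g_j(t)=\min\{f_j(t),t^{1/8}\}.$$
If $a_1\eta\ge24$, induction gives
$$f_j\ge8\exp^{(j-1)}(a_1\eta/8)\ge8\operatorname{tow}(j).\tag{6}$$
The $Z_j$ do not depend on $a_1$. We may therefore fix $a_1\ge24/\eta$, depending only on $\epsilon$ and $\eta$, such that $\theta(a_1)\le\epsilon/6$ and $f_j\ge4\log Z_j$ for every $j$. Put $M_1=M(a_1)$. All $a_j$ exceed $1$.

**The graph $G_d$.** Take disjoint cliques $V_1,\dots,V_d$, where $V_j$ consists of a gate $v_j$ and $M_j$ guards. For $j<d$, join $v_j$ to every vertex of $V_{j+1}$. Join $v_d$ to one further vertex, the needle. This graph is connected and undirected. It has $K_d=O_{\epsilon,\eta}(d^{C_1})$ vertices, where $C_1$ is absolute.

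Let $n_d$ be the least multiple of $8$ that is at least $\max_{j\le d}\{100C_0M_j^2+64(d+2)B_j\}$, and put $n_j=16^{d-j}n_d$.

**Lemma 5.** Let the integers $T\ge t_0\ge\max\{t_*,(5n_1)^2,Z_1^8,\dots,Z_d^8\}$ satisfy
$$\sum_{t\ge t_0}\big(e^{-t^{1/8}}+e^{-\eta\sqrt t/2}\big)\le\frac18,\qquad\sum_{t=t_0}^Te^{-f_d(t)}\le\frac18.\tag{7}$$
Then the needle instance on $G_d$ has
$$\mathbb E[R(T)]\ge\frac\kappa8\,T^{1-\epsilon},\qquad\kappa=\Big(\frac{e^{-\eta_{t_0}}}{K_d}\Big)^{t_0}\exp\Big(-4\sum_{j\le d}M_jn_j\Big).$$

*Proof.* **Step 1: conditioning.** Apply Lemma 4 to each $V_j$, with $a=a_j$, $n_0=n_j$ and $S_0$ the walk of the gate. Use (P2′) for $j=1$ and (P2) for $j\ge2$. Condition on walks with all these properties.

Condition also on a fixed sequence of pulls before slot $t_0$. In this sequence a guard of $V_j$ is pulled $n_j$ times for each $j\ge2$. A guard of $V_1$ is pulled in the remaining slots, of which there are at least $n_1$.

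Since $\sum_j3\theta(a_j)<\epsilon$, these conditions have probability at least $\kappa T^{-\epsilon}$. It remains to show that the needle is unobserved through slot $T$ with conditional probability at least $1/2$. On that event $R(T)=T/4$.

**Step 2: orderly slots.** All guards of $V_j$ have the same number $A_j(t)$ of observations before slot $t$. We have $A_j(t_0)=n_j$ for $j\ge2$, and $A_1(t_0)\ge n_1$. Put
$$\Gamma_j(t)=\frac{a_j\eta_t}{\sqrt{A_j(t)}},\qquad\Lambda_j(t)=\sum_{t_0\le s<t}e^{-\Gamma_j(s)}.$$
Call a slot $t\in[t_0,T]$ *orderly* if:

- **(O1)** the needle has not been observed before $t$;
- **(O2)** $A_j(t)\le A_{j-1}(t)$ for $2\le j\le d$;
- **(O3)** $\Gamma_j(t)\ge g_j(t)$ for $1\le j\le d$.

These conditions are determined before the pull in slot $t$. Let $\sigma$ be the first slot that is not orderly, or $T+1$ if there is none.

A *leak of $V_j$* is a pull of $v_j$ or, for $j\ge2$, a pull of a guard of $V_j$ while $A_j$ lies in a window of $V_j$. Let $L_j(t)$ count these leaks in $[t_0,t)$.

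Consider an orderly slot. The observation count of $v_j$ is $A_j$ plus the number of pulls in $V_{j+1}$, which we take to be zero for $j=d$. By (O2), this count lies in $[A_j,2A_j]$. Thus (P1) bounds the probability of pulling $v_j$ by $e^{-\Gamma_j}$.

By (P2′), some guard of $V_1$ has estimate at least $1/2$. Hence (P2) gives the same bound $e^{-\Gamma_j}$ for each guard of $V_j$ during a window. So a leak of $V_j$ has probability at most $w_je^{-\Gamma_j}$. Similarly, the needle is pulled with probability at most $e^{-\eta_t/2}$.

It follows that $2^{L_j(t)}e^{-w_j\Lambda_j(t)}$, stopped at $\sigma$, is a supermartingale. By Ville's inequality, except with probability $d\,2^{-d-2}\le1/8$,
$$L_j(t)\le d+2+2w_j\Lambda_j(t)\qquad\text{for all }j\le d\text{ and }t_0\le t\le\sigma.\tag{8}$$
By (O3) and (7), the probability that $v_d$ or the needle is pulled before $\sigma$ is at most $1/4$. With probability at least $1/2$, therefore, (8) holds and neither arm is pulled before $\sigma$.

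**Step 3: order persists.** Work on this event and suppose that $t=\sigma\le T$. We show that $t$ is orderly, which is a contradiction. Condition (O1) holds by the choice of the event.

For $t_0\le s<t$, we have both
$$\Gamma_j(s)\ge g_j(s)\ge4\log Z_j\qquad\text{and}\qquad\Gamma_j(s)\ge\eta\sqrt{s/A_j(t)}.$$
Average these two bounds and use $\int_0^\infty e^{-(\eta/2)\sqrt{s/A}}\,ds=8A/\eta^2$. This gives
$$w_j\Lambda_j(t)\le\frac{8w_jA_j(t)}{\eta^2Z_j}\le\frac{A_j(t)}{1000B_jB_{j+1}}.\tag{9}$$

Fix $j\ge2$. If $A_j(t)\ge2n_j$, take the largest $n=n_jB_j^i$ with $2n\le A_j(t)$. The count $A_j$ has crossed the corresponding window, whose length is $n/8>A_j(t)/(16B_j)$. Each step across it came from a pull in $V_j\cup\{v_{j-1}\}$, and so was a leak of $V_j$ or $V_{j-1}$. In all cases, therefore,
$$A_j(t)\le2n_j+16B_j\big(L_{j-1}(t)+L_j(t)\big).$$
Substitute (8). We have $32(d+2)B_j\le n_j/2$, and (9) gives $32B_jw_j\Lambda_j(t)\le A_j(t)/2$. Rearranging,
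$$A_j(t)\le5n_j+64B_jw_{j-1}\Lambda_{j-1}(t).\tag{10}$$
Since $16n_j=n_{j-1}\le A_{j-1}(t)$, inequalities (9) and (10) give $A_j(t)\le(\frac5{16}+\frac{64}{1000})A_{j-1}(t)$. This proves (O2).

For $j=1$, condition (O3) follows from $A_1(t)\le t$. For $j\ge2$, let
$$W=\max\{\sqrt t,\ te^{-f_{j-1}(\sqrt t)}\}=t/g_j(t)^4.$$
Using (O3) in the earlier slots and splitting the sum at $\sqrt t$,
$$\Lambda_{j-1}(t)\le\sum_{t_0\le s<t}\big(e^{-f_{j-1}(s)}+e^{-s^{1/8}}\big)\le3W.$$
As $5n_j\le\sqrt t\le W$, inequality (10) yields $A_j(t)\le\eta^2Z_{j-1}W$. Hence
$$\Gamma_j(t)\ge\eta\sqrt{t/A_j(t)}\ge g_j(t)^2/\sqrt{Z_{j-1}}\ge g_j(t).$$
The last step uses $g_j(t)\ge Z_{j-1}$, which follows from $t\ge Z_{j-1}^8$ and $f_{j-1}\ge4\log Z_{j-1}$. This proves (O3).

Thus $\sigma=T+1$, and the needle is unobserved through slot $T$. ∎

### 3.3 The Threshold at $\sqrt t$

Fix a schedule. Let $\mathcal R(K)$ be the supremum of $\mathbb E[R(T)]$ over all $T$ and all needle instances on connected undirected graphs with at most $K$ vertices.

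**Theorem 2.** There is an absolute constant $c_0>0$ for which the following hold.

- **(a)** If $\eta_t=\Theta(t^\gamma)$ with $0<\gamma<1/2$, then $\mathcal R(K)\le K^{O(1)}$. More generally, every climbable instance has $\sup_T\mathbb E[R(T)]\le(K/\Delta)^{O(1)}$. The implied constants depend only on the schedule.
- **(b)** If $\eta_t=\Theta(\sqrt t)$, then for all sufficiently large $K$,
$$\operatorname{tow}(\lfloor K^{c_0}\rfloor)\le\mathcal R(K)\le\operatorname{tow}(2K).$$
- **(c)** Suppose $\eta_t\ge\sqrt t\,\log^{(r)}t$ for some fixed $r\ge1$ and all large $t$. Then for every $\epsilon\in(0,1)$, some fixed needle instance on a connected undirected graph has $\mathbb E[R(T)]=\Omega(T^{1-\epsilon})$.

*Proof.* **(a)** Here $H_t=O(t^{-(1-2\gamma)/4})$. By (4), Corollary 1 applies with $t_1=(K/\Delta)^{O(1)}$.

**(b)** Now $H_t$ is bounded. For large $K$, inequality (5) gives
$$Y(t)\le\exp^{(K-1)}(32K^6)\le\operatorname{tow}(2K-2),$$
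and the same bound holds with fewer arms. Corollary 1 gives the upper bound.

For the lower bound, take $\epsilon=1/2$ and $h\equiv\eta$ for a sufficiently small constant $\eta$. Then $f_d$ is constant. The least $t_0$ that meets the size requirement of Lemma 5 and the first condition of (7) is at most $\exp(d^{O(1)})$. Hence $\log(1/\kappa)\le\exp(d^{O(1)})$.

Take $T=\lfloor e^{f_d}/8\rfloor$, which meets the second condition of (7). By (6), $T\ge\operatorname{tow}(d+1)^4$, so $T\ge t_0$ for large $d$. For large $d$, Lemma 5 gives
$$\mathbb E[R(T)]\ge\tfrac\kappa8\operatorname{tow}(d+1)^2\ge\operatorname{tow}(d+1).$$
With $c_0=1/(C_1+1)$ and $d=\lfloor K^{c_0}\rfloor$, we have $K_d\le K$ for large $K$.

**(c)** Take $\eta=1$ and $h=\max\{1,\log^{(r)}t\}$, with value $1$ where the logarithm is undefined. Then $f_1/\log^{(r+1)}t\to\infty$.

Let $i\ge2$. Since $\log^{(i)}\sqrt t\sim\log^{(i)}t$, the relation $f_j/\log^{(i)}t\to\infty$ implies $f_{j+1}(t)\ge(\log^{(i-1)}t)^2$ for large $t$. By induction, $d=r+1$ satisfies $f_d/\log t\to\infty$. Hence a single $t_0$ meets (7) for every $T\ge t_0$, and Lemma 5 applies with $\kappa$ independent of $T$. ∎

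**Corollary 2.** Remove the forced exploration from ABE, leaving (1) with $\eta_t=\eta\sqrt{t-1}$ for any fixed $\eta>0$. The resulting algorithm has bounded expected regret exactly on climbable instances. Over needle instances on connected graphs with at most $K$ vertices, its worst expected regret is a tower of height $K^{\Theta(1)}$.

*Proof.* Apply Theorem 1(a,c) and Theorem 2(b). ∎

The lower bounds persist when the needle is placed uniformly at random, as in the experiment of Gupta et al., since this loses at most a factor $K$. By Theorem 1(b), the exponent $1-\epsilon$ in Theorem 2(c) cannot be replaced by $1$.

## 4. Conclusion

A feedback graph can replace the forced exploration of ABE exactly on climbable instances. The learning rate of ABE is, up to iterated logarithms, the fastest that keeps the regret bounded on all of them. At that rate the bound can be a tower in $K$, while any smaller power of $t$ makes it polynomial.

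Our lower bounds concern expected regret. They come from events of probability as small as $\kappa T^{-\epsilon}$ on specially built graphs, so they do not describe a typical run on a social network. The exact exponent in the height of the tower remains open.

## Supplementary Material

### A. Proof of Lemma 1

Let $I=\lfloor\log_4t\rfloor$, and define
$$W_i=2^{-i}\max_k\max_{n\le4^i}|S_k(n)|,\qquad\xi_i=2^{-i}\max_k\max_{4^{i-1}\le n\le4^i}|S_k(n)-S_k(4^{i-1})|.$$
We have $W_0\le1$ and $W_i\le W_{i-1}/2+\xi_i$. Hence $\sum_{i=1}^IW_i\le1+2\sum_{i=1}^I\xi_i$.

The $\xi_i$ are independent, and (2) gives
$$\mathbb E[e^{\xi_i}]\le1+2K\int_0^\infty e^{x-2x^2}dx\le4K.$$
By Markov's inequality, $\sum_{i\le I}\xi_i\le I(\log(4K)+3)$ except with probability $e^{-3I}\le21t^{-2}$.

In that case $\sum_{i=1}^IW_i\le IC_K/2$, so some $i\in(I/2,I]$ has $W_i\le C_K$. The integer $4^i$ is calm, and $t\ge4^i\ge2^{I+1}\ge\sqrt t$. ∎

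### B. A Tube Estimate

We need the following standard estimate, with explicit dependence on the slope.

**Lemma 6.** There is an absolute constant $C_0\ge1$ with the following property. Let $Q\ge1$ and $n\ge C_0Q^2$. Let $\phi:[0,3n]\to\mathbb R$ be $(Q/\sqrt n)$-Lipschitz with $\phi(0)=0$. Then a symmetric walk $S$ with steps $\pm1/2$ satisfies
$$\mathbb P\big(|S(m)-\phi(m)|\le\sqrt n\ \text{ for all }m\le3n\big)\ge e^{-C_0Q^2}.$$

*Proof.* By Donsker's theorem, there are absolute $\ell_0,\rho>0$ such that for all $\ell\ge\ell_0$ and $|y|\le2\sqrt\ell$,
$$\mathbb P\Big(\max_{m\le\ell}|S(m)|\le4\sqrt\ell,\ \ |S(\ell)-y|\le\sqrt\ell\Big)\ge\rho.$$
The bound is uniform in $y$ because, after scaling, each target interval contains one of six fixed unit intervals.

Take $\ell=\lfloor n/(36Q^2)\rfloor$, which is at least $\ell_0$ when $C_0$ is large. Extend $\phi$ as a constant beyond $3n$, and cover $[0,3n]$ by $O(Q^2)$ consecutive pieces of length $\ell$. On each piece, $\phi$ varies by at most $\sqrt\ell$.

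Suppose $|S-\phi|\le\sqrt\ell$ at the start of a piece. With conditional probability at least $\rho$, the same holds at its end, and $|S-\phi|\le6\sqrt\ell\le\sqrt n$ throughout. Multiplying over the pieces proves the lemma. ∎

### C. Proof of Lemma 4

The hypothesis implies $a\ge1$ and $M\ge15a$. Call $S_0$ the gate and the other walks the guards. The walks are *safe at $n$* if
$$|S_0(n)|\le a\sqrt n,\qquad\sum_{u=1}^M|S_u(n)|\le M\sqrt n,\qquad\bar S(n)\ge7a\sqrt n.$$
One attainable safe state at $n_0$ has $S_1(n_0)=\lceil7a\sqrt{n_0}\rceil$ and all other walks at zero. So the walks are safe at $n_0$ with probability at least $2^{-(M+1)n_0}\ge e^{-2Mn_0}$.

Divide time into epochs $[n,4n]$ with $n=4^in_0$, $i\ge0$. The *leader* of an epoch is a guard attaining $\bar S(n)$. We describe two ways to pass from a safe state at $n$ to a safe state at $4n$.

**Regular epochs.** We require four events.

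1. The gate stays within $a\sqrt n$ of its starting value.
2. The leader stays within $a\sqrt n$ of its starting value.
3. $\sum_{u=1}^M|S_u(4n)-S_u(n)|\le M\sqrt n$.
4. Some guard with $|S_u(n)|\le2\sqrt n$ has $S_u(4n)-S_u(n)\ge16a\sqrt n$.

By (2), events 1 and 2 each fail with probability at most $2e^{-2a^2/3}$. Each summand in event 3 has mean at most $\sqrt{3n}/2$ and variance at most $3n/4$. By Chebyshev's inequality, event 3 fails with probability at most $42/M$.

At least $M/2$ guards are eligible in event 4. By Lemma 6 with $\phi(m)=6am/\sqrt n$, each succeeds with probability at least $e^{-36C_0a^2}$. So event 4 fails with probability at most $\exp(-e^{a^2}/2)\le e^{-a^2}$.

All four events therefore hold with probability at least $1-\theta$. They imply safety at $4n$, and
$$S_0(m)\le2a\sqrt m,\qquad\bar S(m)\ge6a\sqrt n\ge3a\sqrt m\qquad(n\le m\le4n).\tag{11}$$

**Special epochs.** We require each walk to stay within $\sqrt n$ of a piecewise linear path that begins at its current value. The table gives the remaining vertices of these paths in units of $\sqrt n$. The entry "start" means the value at time $n$.

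| $m/n$ | $9/8$ | $10/8$ | $11/8$ | $12/8$ | $3$ | $4$ |
|---|---|---|---|---|---|---|
| gate | $-13a$ | $-13a$ | $-13a$ | $-13a$ | $-13a$ | $0$ |
| leader | start | $-3a$ | $-3a$ | $15a$ | $15a$ | $15a$ |
| other guards | start | $-3a$ | $-3a$ | $0$ | $0$ | $0$ |

All slopes are at most $10M/\sqrt n$ in absolute value. By Lemma 6, this event has probability at least $e^{-200C_0M^3}$.

The event implies safety at $4n$. It gives $\bar S(x)\le-2a\sqrt n\le-a\sqrt x$ on $[10n/8,11n/8]$. It also gives (11), except that the bound on $\bar S$ may fail on the *dip* $[9n/8,12n/8]$.

For $x$ in the dip and $m\in[x,2x]$, we have $\bar S(x)\ge-4a\sqrt n$ and $S_0(m)\le-12a\sqrt n$. Therefore
$$\frac{\bar S(x)}x-\frac{S_0(m)}m\ge\frac{2a\sqrt n}x\ge\frac a{\sqrt x}.\tag{12}$$

**Combining the epochs.** Let $b=\log_4B$. Make epoch $i$ special if $b$ divides $i$, and regular otherwise. At most $\log T$ epochs cover $[n_0,2T]$, and at most $1+(\log T)/b$ of them are special. By the Markov property, all requirements hold with probability at least
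$$e^{-2Mn_0}\,(1-\theta)^{\log T}\exp\Big(-200C_0M^3\big(1+\tfrac{\log T}b\big)\Big)\ge e^{-4Mn_0}T^{-3\theta}.$$

Every window lies in a special epoch, which gives (P2). In a dip, (P1) is (12). Elsewhere, (11) gives $\bar S(x)/x\ge3a/\sqrt x$ and $S_0(m)/m\le2a/\sqrt x$, which again gives (P1).

For the version with (P2′), make every epoch regular. ∎
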